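# An acceleration threshold at one half for adaptive Perry weights bounded away from zero, on quadratics with exact line search

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-term conjugate gradient method of Yao and Ning contains an adaptive weight $t_k\le 1/2$. We ask how fast it can be made by choosing this weight differently, on strongly convex quadratics with condition number at most $\kappa$ and with exact line search. Fix $\underline t\in(0,1/2]$. Every rule with values in $[\underline t,1/2]$ that depends continuously on the starting point needs $\Omega((\kappa/\log\kappa)^{2/3})$ iterations in the worst case to halve the error, and the exponent $2/3$ is sharp. On one explicit problem, every sequence of weights in $[\underline t,1/2]$ needs $\Omega((\kappa/\log\kappa)^{3/5})$ iterations. In contrast, for each $\delta\in(0,1/4]$, an explicit continuous rule with values in $[1/2-\delta,1/2+\delta]$ reaches relative accuracy $\varepsilon\le1/2$ in $O(\delta^{-1}\sqrt\kappa\log(\kappa/\varepsilon))$ iterations.

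**Keywords:** conjugate gradient method, Perry matrix, adaptive parameter, worst-case complexity

**MSC:** 90C53, 90C60, 65F10

## 1. Introduction

We study a family of conjugate gradient methods on the problem
$$\min f(x)=\tfrac12x^TAx,\qquad x\in\mathbb R^n, \tag{1}$$
where $A$ is symmetric with spectrum in $[\mu,L]$ and $\mu>0$. The minimizer is placed at the origin only to simplify notation. We write $\kappa=L/\mu$, $f_k=f(x_k)$, $g_k=Ax_k$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Steepest descent can need order $\kappa$ iterations to halve $f$ [1]. Conjugate gradient methods take the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{2}$$
With exact line search and the Hestenes–Stiefel parameter $\beta_k^{HS}=g_{k+1}^Ty_k/d_k^Ty_k$ [2], order $\sqrt\kappa$ iterations suffice. This order is optimal in high dimension [3].

For general objectives one also wants descent directions under inexact line searches. One approach starts from Perry's matrix form of (2) [4] and its extension by Dai and Liao [5]. Babaie-Kafaki and Ghanbari [6] symmetrized the Dai–Liao matrix, which puts a factor $1/2$ in front of its rank-two term. Yao and Ning [7] made that factor adaptive:
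$$d_{k+1}=-\Big(I-t_k\frac{s_ky_k^T+y_ks_k^T}{s_k^Ty_k}+\frac{s_ks_k^T}{s_k^Ty_k}\Big)g_{k+1}. \tag{3}$$
A Frobenius-norm fit to the self-scaling memoryless BFGS matrix, together with a safeguard, led them to
$$t_k=\min\Big\{\frac1{1+a_k},\frac{s_k^Ty_k}{\|y_k\|^2}\Big\}\le\frac12,\qquad a_k=\frac{\|s_k\|^2\|y_k\|^2}{(s_k^Ty_k)^2}. \tag{4}$$
They proved sufficient descent with constant $1/2$, and global convergence, but gave no rate.

Several kinds of slow convergence are known for related methods. Crowder and Wolfe [8] and Powell [9] showed that a nonstandard first direction can destroy finite termination. Das Gupta et al. [10] and Kuruzov et al. [11] gave slow nonquadratic examples. For arbitrary adaptive weights in (3) on problem (1), we know of no earlier lower bound beyond the general order $\sqrt\kappa$.

We prove three results for (1) with exact line search. Here $\underline t\in(0,1/2]$ is fixed.

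- Every continuous rule with values in $[\underline t,1/2]$ needs $\Omega((\kappa/\log\kappa)^{2/3})$ iterations to halve $f$ on some problem (Theorem 2). The rule may use the whole history, and even $A$. Proposition 1 shows that the exponent is sharp.
- On one explicit problem, all sequences in $[\underline t,1/2]$ need $\Omega((\kappa/\log\kappa)^{3/5})$ iterations (Theorem 3). This covers discontinuous and randomized rules.
- If the weight may range over $[1/2-\delta,1/2+\delta]$, a continuous rule that knows neither $\mu$ nor $L$ attains the order $\sqrt\kappa$, up to a logarithm and a factor $1/\delta$ (Theorem 1).

Thus, for a fixed range $[\underline t,\overline t]$ with $0<\underline t<1/2$, complexity $\kappa^{1/2+o(1)}$ is attainable exactly when $\overline t>1/2$.

Section 2 derives scalar recurrences and presents the new rule. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

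## 2. Motivations and the corresponding adaptive rule

### 2.1. Motivations

The following is assumed throughout.

**Assumption 1.** The objective is (1), the line search is exact, $d_0=-g_0$, and $0<t_k<1$. The vector $g_0$ is nonzero and is not an eigenvector of $A$; otherwise at most one step is needed.

Since $g_{k+1}^Ts_k=0$, the direction (3) is (2) with $\beta_k=t_k\beta_k^{HS}$. The weight is therefore the only remaining choice. Exact steps on (1) satisfy the Wolfe conditions when the Armijo constant is at most $1/2$. For such constants, our lower bounds also limit any guarantee that holds for all Wolfe steps.

A *rule* assigns a sequence $(t_k)$ to each pair $(A,x_0)$. It is *continuous* if, for fixed $A$, each $t_k$ is continuous in $x_0$ on the set allowed by Assumption 1. Predetermined schedules and continuous formulas in the past iterates and gradients are examples.

### 2.2. Recurrences for arbitrary weights

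Let $\|v\|_A^2=v^TAv$, and put
$$G_k=\|g_k\|^2,\quad q_k=\frac1{\alpha_k}=\frac{\|d_k\|_A^2}{G_k},\quad e_k=\beta_kq_k,\quad \sigma_k=\frac{G_{k+1}}{g_{k+1}^Ty_k},$$
$$r_k=\frac{\|g_k\|_A^2}{G_k},\quad \Lambda_k=\frac{\|Ad_k\|^2}{\|d_k\|_A^2},\quad Z_k=\frac{\|d_k\|^2}{\|d_k\|_A^2},\quad K_k=\frac{(g_{k+1}^TAd_k)^2}{G_{k+1}\|d_k\|_A^2},$$
$$\Delta_k=\Lambda_k-r_k,\qquad \chi_k=r_k-K_{k-1}.$$
The Cauchy–Schwarz inequality gives $\chi_k\ge0$ and $K_k\le\Lambda_k\le L$. Moreover,
$$f_k-f_{k+1}=\frac{G_k}{2q_k},\qquad \|s_k\|^2=2Z_k(f_k-f_{k+1}). \tag{5}$$
In formulas for step $k$, we abbreviate $t=t_{k-1}$ and $K=K_{k-1}$.

**Lemma 1.** *The iteration does not terminate, and $K_k,\beta_k>0$. We have $\sigma_0=1$ and $K_0=\Delta_0=q_0G_1/G_0\ge\mu f_1/f_0$. For $k\ge1$,*
$$q_k=(1-t)^2K+\chi_k\le L,\qquad q_kZ_k=1+t^2KZ_{k-1}, \tag{6}$$
$$\frac{G_{k+1}}{G_k}=\frac{t^2K+\Delta_k}{q_k},\qquad e_k=t_k(tK+\Delta_k),\qquad \sigma_k=\frac{t^2K+\Delta_k}{tK+\Delta_k}\in(0,1), \tag{7}$$
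$$K_k-K=\frac{\Delta_k\big(\Delta_k-(1-2t)K\big)}{t^2K+\Delta_k},\qquad \sigma_k(1-\sigma_k)K_k=t(1-t)K. \tag{8}$$

**Proof.** We have $d_k=-g_k+t\,(g_k^TAd_{k-1}/\|d_{k-1}\|_A^2)\,d_{k-1}$ and $g_k\perp d_{k-1}$. This gives (6) and $g_k^TAd_k=-G_k(r_k-tK)$. From $g_{k+1}=g_k+Ad_k/q_k$ we then obtain
$$g_{k+1}^TAd_k=G_k(tK+\Delta_k),\qquad q_kG_{k+1}=G_k(t^2K+\Delta_k).$$
By induction $K>0$, so the second identity yields $tK+\Delta_k\ge t(1-t)K>0$. The first then shows $g_{k+1}\ne0$. Hence $K_k=(tK+\Delta_k)^2/(t^2K+\Delta_k)$, and (7) and (8) follow.

For $k=0$ the same calculation applies with $K=0$, and $g_1\ne0$ by Assumption 1. The bound on $K_0$ follows from (5) and $G_1\ge2\mu f_1$. ∎

In particular, the truncation $\max\{\beta_k,0\}$ used in [7] is inactive. We need one more relation.

**Lemma 2.** *Let $m_k=\sqrt{\chi_{k+1}/K_k}$ and $v_k=\|(A-\Lambda_kI)d_k\|_A/\|d_k\|_A$. Then $K_0m_0=v_0$. For $k\ge1$, each of the numbers*
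$$(tK+\Delta_k)m_k,\qquad tKm_{k-1},\qquad v_k$$
*is at most the sum of the other two.*

**Proof.** Project $g_{k+1}=g_k+Ad_k/q_k$ onto the $A$-orthogonal complement of $d_k$. The three projections have squared $A$-norms
$$G_{k+1}\chi_{k+1},\qquad G_k\Big(r_k-\frac{(r_k-tK)^2}{q_k}\Big)=\frac{G_kt^2K\chi_k}{q_k},\qquad \frac{G_kv_k^2}{q_k}.$$
After multiplication by $q_k/G_k$, these are the squares of the stated numbers. For $k=0$ the second projection vanishes. ∎

### 2.3. The corresponding Perry conjugate gradient method

The choice $t_k=\sigma_k$ gives the Fletcher–Reeves parameter [12]. By (8), moving $t_k$ from $\sigma_k$ toward $1/2$ increases the bounded quantity $t_k(1-t_k)K_k$. This suggests projecting $\sigma_k$ onto a short interval around $1/2$. Clipping one conjugate gradient parameter by another is a familiar device [13]. We add a scalar $\Gamma_k$ that records any excess over the Fletcher–Reeves value.

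**Algorithm 1.**

- *Step 1:* Choose $x_0$ and $\delta\in(0,1/4]$. Set $d_0=-g_0$, $\Gamma_0=1$, $k=0$.
- *Step 2:* Compute $x_{k+1}$ by exact line search along $d_k$.
- *Step 3:* Let $t_k$ be the projection of $\sigma_k$ onto $\big[\frac12-\delta,\ \frac12+\delta\max\{2-\Gamma_k,0\}\big]$.
- *Step 4:* Compute $d_{k+1}$ by (3). Put $b_k=t_k/\sigma_k$ and $\Gamma_{k+1}=\max\{1,b_k\Gamma_k,b_k^4\Gamma_k\}$.
- *Step 5:* Increase $k$ by one and return to Step 2.

This rule is continuous, and $|t_k-1/2|\le\delta$.

## 3. Convergence analysis

In this section $C$ denotes absolute constants and $0<\varepsilon\le1/2$. We first bound the total effect of the projections.

**Lemma 3.** *If $f_1>\varepsilon f_0$, then Algorithm 1 satisfies $\sum_{k\ge0}|\log b_k|\le C\delta^{-1}\log(\kappa/\varepsilon)$.*

**Proof.** Let $E_k=t_k(1-t_k)K_k$. For $k\ge1$, (8) gives
$$\frac{E_k}{E_{k-1}}=\frac{t_k(1-t_k)}{\sigma_k(1-\sigma_k)}\ge1.$$
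Also $E_0\ge3\mu\varepsilon/16$, $E_k\le L/4$ and $|\log b_0|\le\log2$.

The derivative of $\log(s(1-s))$ with respect to $\log s$ has absolute value at least $|1-2s|$. Hence $\log(E_k/E_{k-1})\ge\delta|\log b_k|$ whenever $b_k>1$ or $\Gamma_k\le3/2$. These indices contribute at most $C\delta^{-1}\log(\kappa/\varepsilon)$.

At the other indices, $1/2\le b_k\le1$ and $\Gamma_k>3/2$, so $\log(\Gamma_k/\Gamma_{k+1})\ge\frac12|\log b_k|$. The total decrease of $\log\Gamma_k$ is at most its total increase. That increase equals $4\sum_{b_k>1}\log b_k$, which has already been bounded. ∎

Put $p_k=d_k/G_k$. Then
$$p_{k+1}=-\frac{g_{k+1}}{G_{k+1}}+b_kp_k,\qquad \|p_{k+1}\|^2=\frac1{G_{k+1}}+b_k^2\|p_k\|^2. \tag{9}$$
The next proof tracks a quantity that vanishes for the classical method [2].

**Lemma 4.** *Algorithm 1 satisfies $2\mu f_k\|p_k\|^2\le3\Gamma_k$ for all $k$.*

**Proof.** Let $X_k=x_k^Tp_k+2f_k\|p_k\|^2$, so that $X_0=0$. Since
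$$|x_k^Tp_k|\le\sqrt{2f_k/\mu}\,\|p_k\|\le f_k\|p_k\|^2+\frac1{2\mu},$$
the inequality $\mu X_k\le\Gamma_k$ implies the assertion at index $k$. We prove this inequality by induction.

By (5), $s_k^Tp_k=2(f_k-f_{k+1})\|p_k\|^2$. Together with (9), this gives
$$X_{k+1}=b_kX_k+2b_k(b_k-1)f_{k+1}\|p_k\|^2.$$
If $b_k\le1$, then $\mu X_{k+1}\le b_k\Gamma_k$. If $b_k>1$, then $\mu X_{k+1}\le b_k(3b_k-2)\Gamma_k\le b_k^4\Gamma_k$. ∎

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies $f_N\le\varepsilon f_0$ whenever $N\ge C\delta^{-1}\sqrt\kappa\log(\kappa/\varepsilon)$.*

**Proof.** Suppose $f_N>\varepsilon f_0$. Let $R_k=G_k\|p_k\|^2=q_kZ_k\le\kappa$. For $k\ge1$ let $\rho_k=-\log(1-1/R_k)\ge1/R_k$. By (9),
$$\log\big(\|p_k\|^2/\|p_{k-1}\|^2\big)=\rho_k+2\log b_{k-1}.$$
Since $\|p_N\|^2/\|p_0\|^2\le\kappa G_0/G_N\le\kappa^2/\varepsilon$, Lemma 3 yields
$$\sum_{k=1}^N\big(\rho_k+|\log b_{k-1}|\big)\le C\delta^{-1}\log(\kappa/\varepsilon). \tag{10}$$
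Let $T=\lceil2\sqrt\kappa\rceil$. It suffices to show that any $T$ consecutive terms of (10) sum to at least $1/10$. Suppose this fails for $k=j+1,\dots,j+T$. The sums below run over these indices.

*Case $\Gamma_j\le3$.* We have $\|p_k\|^2\le2\|p_j\|^2$, and $\sum G_k\le2Lf_j$ by (5). Lemma 4 gives $\sum R_k\le18\kappa$. Thus $\sum1/R_k\ge T^2/(18\kappa)>1/10$, a contradiction.

*Case $\Gamma_j>3$.* Then $\Gamma_k>2$, and hence $t_k\le1/2$, for $j\le k\le j+T$. Since $g_k\perp d_{k-1}$,
$$G_k\chi_k=\|g_k-\beta_{k-1}^{HS}d_{k-1}\|_A^2\ge\mu\|\beta_{k-1}^{HS}d_{k-1}\|^2=\mu G_kKZ_{k-1}.$$
Therefore (6) gives
$$\frac1{Z_k}=e^{-\rho_k}\frac{q_k}{t^2KZ_{k-1}}\ge e^{-\rho_k}\Big(\frac1{Z_{k-1}}+\mu\Big).$$
It follows that $1/R_{j+i}\ge1/(LZ_{j+i})\ge0.9\,i/\kappa$. Summing over $1\le i\le T$ gives a contradiction again. ∎

The following bound will show that the exponent in Theorem 2 cannot be raised.

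**Proposition 1.** *Under Assumption 1, the rule $t_k\equiv1/2$ halves $f$ within $C\kappa^{2/3}\log^{1/3}(2\kappa)$ iterations.*

**Proof.** Let $\mathcal L=\log(2\kappa)$. Suppose $N\ge256\mathcal L$ and $f_{N+1}>f_0/2$, and put $\theta=\sqrt{\mathcal L/N}$. Sums run over $1\le k\le N$.

By (8), $K_{k-1}/K_k=1-(2\sigma_k-1)^2$. Since $K_N/K_0\le2\kappa$, we get $\sum(2\sigma_k-1)^2\le\mathcal L$, and so $\sum|2\sigma_k-1|\le N\theta$.

For $H_k=G_{k+1}/K_k$, Lemma 1 gives
$$\frac{H_k}{H_{k-1}}=\frac{(2\sigma_k)^2}{1+4\chi_k/K},\qquad H_0\le2f_0,\qquad H_N\ge f_0/\kappa.$$
Consequently,
$$\sum\big(|2\sigma_k-1|+\log(1+4\chi_k/K)\big)\le3N\theta+\mathcal L\le4N\theta.$$
At least half of these terms are at most $8\theta\le1/2$. For those indices, $\chi_k+\Delta_k\le8L\theta$ by (7).

The gradient at the midpoint of step $k$ satisfies
$$2\mu f_{k+1}\le\Big\|g_k+\frac{Ad_k}{2q_k}\Big\|^2=\tfrac12(f_k-f_{k+1})(\chi_k+\Delta_k).$$
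Hence $2>(1+1/(2\kappa\theta))^{N/2}$. This implies $N<4\kappa\theta$, that is, $N^{3/2}<4\kappa\sqrt{\mathcal L}$. ∎

## 4. Lower bounds

From now on $t_k\in[\underline t,1/2]$. All positive constants, including those in $O(\cdot)$, depend only on $\underline t$. The integer $N$ is sufficiently large.

Following Akaike [1], we regard the squared eigencoordinates of a normalized gradient as a probability distribution. Fast progress will require a long run of iterations during which this distribution stays in a very short interval. We then choose starting points that rule out such runs.

### 4.1. The test problems

Let $W=c_1/\log N$, where $c_1$ is fixed in Lemma 5. Let $L=1+W$ and $0<\mu\le N^{-3/2}$. Take
$$A=\operatorname{diag}(\mu,\lambda_1,\dots,\lambda_{N^4}),\qquad \lambda_l=1+\frac{(l-\frac12)W}{N^4},\qquad g_0=\big(1,\sqrt{\omega_1},\dots,\sqrt{\omega_{N^4}}\big)^T. \tag{11}$$
Coordinates are numbered from $0$. Divide $[1,L]$ into $N$ equal intervals, called *blocks*.

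**Assumption 2.** The $\omega_l$ are nonnegative and sum to $1$. If $\lambda_l$ and $\lambda_{l'}$ lie in the same block, then $\omega_l\le e^{80}\omega_{l'}$.

Lemmas 5–9 hold for all these problems and all sequences of weights in $[\underline t,1/2]$. The first of them bounds the step sizes.

**Lemma 5.** *If $c_1$ is small enough, then for $0\le k\le N$,*
$$m_k\le1,\qquad K_k\ge\underline t/2,\qquad \Lambda_k\ge1-W.$$
*Moreover, $Z_0\le2$ and $Z_k\le Z_{k-1}+C$ for $1\le k\le N$.*

**Proof.** The unit vector $w_k=-A^{1/2}d_k/\|d_k\|_A$ has squared zeroth coordinate at most $\mu Z_k$. Whenever $Z_k\le CN$, this is at most $W^2$, and so
$$\Lambda_k=w_k^TAw_k\ge1-W,\qquad v_k\le\|(A-I)w_k\|\le2W. \tag{12}$$
Initially $Z_0\le2$ and $r_0\le0.6$. Thus $K_0\ge1/4$ and $m_0\le8W$.

Assume the assertions before index $k$. By (6), $q_k\ge\underline t/8$ and $Z_k\le Z_{k-1}+1/q_k$, so (12) holds. If $\Delta_k\ge(1-2t)K$, then $K_k\ge K$ by (8). Otherwise
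$$\Lambda_k=K(1+m_{k-1}^2)+\Delta_k\le3K,$$
so $K\ge1/4$. In that case (8) gives $K_k\ge4t(1-t)K\ge\underline t/2$.

It remains to bound $m_k$. Apply Cauchy–Schwarz for the form $LI-A$ to the orthogonal vectors $g_k$ and $d_{k-1}$. This gives $K/Z_{k-1}\le L(L-r_k)$, and hence $\Delta_k\ge K/(2Z_{k-1})-2W$. By Lemma 2,
$$m_k\le\frac{tKm_{k-1}+2W}{tK+K/(2Z_{k-1})-2W}. \tag{13}$$
In particular, $m_j\le m_{j-1}+CW$ for all $1\le j\le k$.

Suppose $m_k>1$. For small $c_1$, there are then at least $2\log N+1$ consecutive indices $j$ just before $k$ with $m_j\ge1/2$. At these indices (6) gives $Z_{j+1}\le C+Z_j/2$. Since $Z_j\le CN$, we obtain $Z_{k-1}\le C'$. Thus $K/Z_{k-1}>16W$ for large $N$. Now (13) gives $m_k<m_{k-1}\le1$, a contradiction. ∎

### 4.2. Quiet intervals

Define
$$\eta_k=\frac1{Z_{k-1}}+\chi_k+\chi_{k+1}+(1-2t_{k-1})+(1-2t_k).$$
An integer interval $[i,j]\subset[1,N-1]$ is *quiet* if $\sum_{k=i}^j\eta_k\le c_0$, where $c_0$ is a small constant fixed below. Its *length* is $j-i$.

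**Lemma 6.** *If $c_0$ is small enough, then on a quiet interval*
$$q_k=\frac K4+O(\eta_k),\quad e_k=\frac K4+O(\eta_k),\quad \frac{G_{k+1}}{G_k}=1+O(\eta_k),\quad |K_k-K|\le C_0\eta_k|\Delta_k|.$$
*Also $g_{k,0}^2\le\eta_kG_k$. The constants do not depend on $c_0$.*

**Proof.** We have $d_{k-1,0}^2/\|d_{k-1}\|^2\ge1-1/Z_{k-1}$ and $g_k\perp d_{k-1}$. Bessel's inequality therefore gives $g_{k,0}^2\le G_k/Z_{k-1}$.

By Lemmas 1 and 5, the other assertions follow once $\Delta_k=O(\eta_k)$ is shown. Let $u=A^{1/2}g_k/\|g_k\|_A$ and $D=A-\Lambda_kI$. The angle between $u$ and $w_k$ is acute, and its squared sine is $t^2K\chi_k/(r_kq_k)$. Hence $\|u-w_k\|^2=O(\eta_k)$.

Lemma 2 gives $\|Dw_k\|^2=v_k^2=O(\eta_k)$, and we have $w_k^TDw_k=0$. It follows that $u^TDu$ and $\|Du\|^2$ are both $O(\eta_k)$. Finally,
$$\Lambda_k\Delta_k=-r_k\,u^TDu+\frac{\|Dg_k\|^2}{G_k},\qquad \frac{\|Dg_k\|^2}{G_k}\le\frac{4g_{k,0}^2}{G_k}+r_k\|Du\|^2.$$
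Thus $\Delta_k=O(\eta_k)$. ∎

Let $\Pi_k=\beta_0\cdots\beta_{k-1}$. Fix $c_0\le1/2$ so small that $C_0c_0\le1/16$ and that, for every quiet $[i,j]$, both $G_k$ and $\Pi_k$ vary by at most a factor $2$ on $[i,j+1]$.

**Lemma 7.** *Suppose there is no quiet interval of length $\tau$, where $\tau$ is a positive integer. If $\mu N\tau\le c_2$ for a sufficiently small constant $c_2$, then $f_N>f_0/2$.*

**Proof.** By (6) and Lemma 5,
$$\log\frac{Z_k}{Z_{k-1}}\le\frac C{Z_{k-1}}-(1-2t_{k-1})-\frac{\chi_k}3. \tag{14}$$
Let $M$ be a large constant, and suppose $j\le N$ is the first index with $Z_j>M\tau$. Since $Z_k$ grows by at most $C$ per step, we have $j\ge\tau+2$ and $Z_k\ge M\tau/2$ on $[j-\tau-2,j]$.

Sum (14) over $j-\tau-1\le k\le j$. The left side is positive, so $\sum_{k=j-\tau-1}^{j-1}\eta_k\le C/M$. For large $M$ this produces a quiet interval of length $\tau$. Hence $Z_k\le M\tau$ for all $k\le N$.

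By (5) and Cauchy–Schwarz,
$$\|x_N-x_0\|^2\le2f_0\sum_{k<N}Z_k. \tag{15}$$
Here $f_0\le0.6/\mu$ and $x_{0,0}=1/\mu$. If $\mu MN\tau\le1/120$, then $x_{N,0}\ge0.9/\mu$. Thus $f_N\ge0.405/\mu>f_0/2$. ∎

We must now bound the length of quiet intervals. Write $g_k=P_k(A)g_0$, where $P_k$ is the polynomial of degree $k$ generated by (2). Put $\pi_k=(-1)^kP_k/\sqrt{\Pi_k}$. Eliminating $d_k$ gives
$$\lambda\pi_k=\sqrt{q_ke_k}\,\pi_{k+1}+(q_k+e_{k-1})\pi_k+\sqrt{q_{k-1}e_{k-1}}\,\pi_{k-1}, \tag{16}$$
with terms of index $-1$ omitted. This is a Jacobi recurrence. Hence $P_k$ has only real zeros, and the Christoffel–Darboux identity holds:
$$S_k:=\sum_{j=0}^k\pi_j^2=\sqrt{q_ke_k}\,(\pi_{k+1}'\pi_k-\pi_k'\pi_{k+1}). \tag{17}$$

For a real interval $B$, let $\|P\|_B=\max_B|P|$ and $Y_k(B)=\max\{\|P_k\|_B,\|P_{k+1}\|_B\}$. Markov's inequality [14] states that $\|P'\|_B\le2N^2\|P\|_B/|B|$ when $\deg P\le N$. Each block contains $N^3$ equally spaced eigenvalues, so Assumption 2 implies
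$$\omega_l\|P_k\|_B^2\le CG_k\qquad(B\text{ a block},\ \lambda_l\in B,\ k\le N). \tag{18}$$

The next lemma shows that, during a quiet interval, the polynomials grow exponentially above the level $K_k$. Its Chebyshev argument is the one used for inverses of band matrices in [15].

**Lemma 8.** *Let $[i,j]$ be quiet, and let $B\subset[1,L]$ be an interval with $|B|\ge N^{-2}$. Suppose $\min B\ge K_{k-1}+h$ for all $k\in[i,j]$, and $(j-i)h\ge C_1\log N$ for a sufficiently large constant $C_1$. Then*
$$Y_j(B)\ge N^{-3}e^{c(j-i)\sqrt h}\,Y_i(B).$$

**Proof.** By (17) and Markov's inequality,
$$\|S_k\|_B\le N^5\|\pi_k\|_B\|\pi_{k+1}\|_B\qquad(i\le k\le j). \tag{19}$$
Let $\bar K=\max_{i\le k\le j}K_{k-1}$. Let $T$ be the Chebyshev polynomial of degree $\nu=\lceil C\log N/\sqrt h\rceil$ for $[0,\bar K+h/2]$. Then $|T|\le1$ on that interval, and $T\ge N^3$ on $B$ if $C$ is large.

Consider a segment $[k-\nu-1,k+\nu+1]\subset[i,j]$, and let $\eta$ be the sum of the $\eta_l$ over it. Let $J$ be the principal submatrix of the Jacobi matrix in (16) with indices $k-\nu,\dots,k+\nu+1$. For a vector $\xi$ extended by zero,
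$$\xi^TJ\xi=\sum_l\big(\sqrt{q_l}\,\xi_l+\sqrt{e_l}\,\xi_{l+1}\big)^2\ge0.$$
For an upper bound we may assume $\xi\ge0$. Let $\nabla\xi$ be its sequence of differences, so that $\max_l\xi_l^2\le2\|\xi\|\|\nabla\xi\|$. By Lemma 6,
$$\xi^TJ\xi\le\bar K\|\xi\|^2-\frac{\bar K}4\|\nabla\xi\|^2+C\eta\|\xi\|\|\nabla\xi\|\le(\bar K+C'\eta^2)\|\xi\|^2.$$
Call the segment *good* if $C'\eta^2\le h/2$. On a good segment, $\|T(J)\|\le1$.

For $\lambda\in B$, let $\boldsymbol\pi=(\pi_l(\lambda))_{l=k-\nu}^{k+\nu+1}$. By (16), $(J-\lambda I)\boldsymbol\pi$ is supported on the two end indices. Since $J$ is tridiagonal, $(T(J)-T(\lambda)I)\boldsymbol\pi$ vanishes at $k$ and $k+1$. On a good segment, therefore,
$$\max\{\pi_k(\lambda)^2,\pi_{k+1}(\lambda)^2\}\le N^{-6}S_{k+\nu+1}(\lambda).$$
With (19), this gives $\|S_{k+\nu+1}\|_B\ge N\|S_k\|_B$.

The interval $[i,j]$ contains at least $c(j-i)\sqrt h/\log N\ge cC_1/\sqrt h$ disjoint segments. At most $C/\sqrt h$ of them fail to be good, so at least half are good when $C_1$ is large. Since $S_k$ is nondecreasing in $k$,
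$$\|S_j\|_B\ge e^{c'(j-i)\sqrt h}\|S_{i+1}\|_B.$$
The assertion follows from (19) at $k=j$, the inequality $S_{i+1}\ge\pi_i^2+\pi_{i+1}^2$, and the comparability of the $\Pi_k$. ∎

For $k$ in a quiet interval, let $\lambda_k^*$ be the largest $\lambda_l$ such that
$$g_{k,l}^2+g_{k+1,l}^2\ge N^{-6}G_k.$$
It exists because $g_{k,0}^2\le G_k/2$. Put $h_k=\lambda_k^*+1/N-K_{k-1}$.

**Lemma 9.** *There is a constant $C_2\ge2C_1$ with the following property. Let $[i,i+\tau]$ be quiet, with $\tau\ge2$, and put $H=2C_2\log N/\tau$. Then*
$$0\le h_k\le H,\qquad |K_{k-1}-K_{i-1}|\le H/8\qquad(i\le k\le i+\tau/2).$$

**Proof.** The eigenvalues above $\lambda_k^*$ carry at most $N^{-2}$ of the squared norm of $g_k/\|g_k\|$. Since $Ad_k=q_k(g_{k+1}-g_k)$, they carry at most $4N^{-2}$ of that of $w_k$. Hence
$$K\le r_k\le K+h_k,\qquad K_k\le\Lambda_k\le K+h_k.$$
So $h_k\ge0$ and $|\Delta_k|\le h_k+|K_k-K|$. Lemma 6 now gives $|\Delta_k|\le2h_k$. Consequently, on every subinterval,
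$$\sum|K_k-K_{k-1}|\le\tfrac18\max h_k. \tag{20}$$

Let $j=i+\tau$. It suffices to prove $(j-k)h_k\le C_2\log N$ on $[i,j]$. Choose $k$ maximizing the left side, and suppose the inequality fails. Put $h=h_k$ and $k'=k+\lfloor(j-k)/2\rfloor$.

By maximality, $h_l\le2h$ on $[k,k']$, so $K_{l-1}\le K_{k-1}+h/4$ there. Let $B$ be the block containing $\lambda_k^*$. Since $h\ge8/N$, we have $\min B\ge K_{l-1}+h/2$ on $[k,k']$. For large $C_2$, Lemma 8 and $\sqrt h\ge h/2$ yield
$$Y_{k'}(B)\ge N^{cC_2-3}\,Y_k(B).$$
However, (18) and the definition of $\lambda_k^*$ give $Y_{k'}(B)\le CN^3Y_k(B)$. This is a contradiction for large $C_2$. ∎

### 4.3. Continuous rules

Against a continuous rule, we can make the spectral distribution of the gradient uniform over the blocks on average in time. The argument is the averaging device behind Gale's extension of the Knaster–Kuratowski–Mazurkiewicz lemma [16].

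**Lemma 10.** *For every continuous rule, there is a starting point satisfying Assumption 2 such that every block $B$ satisfies*
$$\sum_{k=0}^N\ \sum_{\lambda_l\in B}\frac{g_{k,l}^2}{G_k}\le2. \tag{21}$$

**Proof.** Given a probability vector $u=(u_B)$ indexed by the blocks, set $\omega_l=u_B/N^3$ for $\lambda_l\in B$. Let $\Psi_B(u)$ be the left side of (21), divided by its sum over all blocks. That sum lies in $[1/2,N+1]$. By Lemma 1 and the continuity of the rule, $\Psi$ is continuous. Also $\Psi_B(u)=0$ whenever $u_B=0$.

Let $\phi_B=\max\{1/N-\Psi_B,0\}$. By Brouwer's theorem, the map
$$u\mapsto\frac{u+\phi(u)}{1+\sum_B\phi_B(u)}$$
has a fixed point. If $\Psi$ were not uniform there, then $\sum_B\phi_B>0$, and some block would have $\Psi_B>1/N$. For that block $u_B>0$ and $\phi_B=0$, so the map would strictly decrease $u_B$. Hence every $\Psi_B$ equals $1/N$, which implies (21). ∎

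**Theorem 2.** *For every $\underline t\in(0,1/2]$ there is $c>0$ such that the following holds for all large $\kappa$. For every continuous rule with values in $[\underline t,1/2]$, there is a problem (1) with condition number at most $\kappa$, and a starting point, for which method (3) with exact line search and $d_0=-g_0$ satisfies*
$$f_k>f_0/2\qquad\text{for all }k\le c(\kappa/\log\kappa)^{2/3}.$$

**Proof.** Use (11) with the starting point from Lemma 10. Suppose $[i,i+\tau]$ is quiet, where $\tau=\lceil C_3\sqrt N\log N\rceil$. Let $H$ be as in Lemma 9.

For $i\le k\le i+\tau/2$, the spectral distribution of $g_k$ has mean $r_k\ge K_{k-1}$. Its mass above $K_{k-1}+H$ is at most $N^{-2}$. Its mass below $K_{k-1}-2H$ is therefore at most $(H+N^{-2})/(3H)$. Thus at least half of its mass lies in the fixed interval
$$[K_{i-1}-3H,\ K_{i-1}+2H].$$
This interval excludes $\mu$ and meets at most $5HN/W+2$ blocks. By (21),
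$$\frac\tau4\le2\Big(\frac{5HN}W+2\Big)\le\frac{CN\log^2N}\tau+4.$$
This is false for large $C_3$, so no quiet interval has length $\tau$.

Take $\mu=2/\kappa$ and $N=\lfloor c(\kappa/\log\kappa)^{2/3}\rfloor$. For small $c$ we have $\mu\le N^{-3/2}$ and $\mu N\tau\le c_2$. Lemma 7 and the monotonicity of $f_k$ complete the proof. ∎

### 4.4. Arbitrary weights

Without continuity, we fix the starting point in advance. Let $z=2(\lambda-1)/W-1$, which maps $[1,L]$ onto $[-1,1]$, and let $z_l$ be the image of $\lambda_l$. In (11) take
$$\omega_l=\omega(z_l),\qquad \omega(z)=\omega_*(1+z^2)^{-40N}, \tag{22}$$
where $\omega_*$ normalizes the sum to $1$. Since $|(\log\omega)'|\le40N$, Assumption 2 holds.

**Theorem 3.** *For every $\underline t\in(0,1/2]$ there is $c>0$ such that the following holds for all large $\kappa$. Let $\mu=2/\kappa$ and $N=\lfloor c(\kappa/\log\kappa)^{3/5}\rfloor$. On problem (11), (22), method (3) with exact line search and $d_0=-g_0$ satisfies $f_N>f_0/2$ for every sequence of weights in $[\underline t,1/2]$.*

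**Proof.** For $k\le N$ define
$$F_k(z)=\frac{\sqrt{\omega_*}\,P_k(\lambda(z))}{(z+\mathrm i)^{40N}}.$$
This function is bounded and analytic in the upper half-plane, and $|F_k(z_l)|=|g_{k,l}|$. By (18), $|F_k|\le C\sqrt{G_k}$ on $[-1,1]$.

Chebyshev's growth inequality [14] gives $|P(z)|\le(8|z|)^N\|P\|_{[-1/4,1/4]}$ for $\deg P\le N$ and real $|z|\ge1/4$. Hence, for real $|z|\ge1/2$,
$$|F_k(z)|\le C\sqrt{G_k}\,\Big[8|z|\Big(\frac{17/16}{1+z^2}\Big)^{20}\Big]^N\le C2^{-N}\sqrt{G_k}. \tag{23}$$

Suppose $[i,i+\tau]$ is quiet, where $\tau=\lceil C_3N^{2/3}\log N\rceil$. Let $H$ be as in Lemma 9, and let $z^*$ be the image of $\lambda_i^*$. One of $F_i,F_{i+1}$, which we call $F$, satisfies
$$|F(z^*)|\ge\tfrac12N^{-3}\sqrt{G_i},\qquad \bar F:=\sup_{\mathbb R}|F|\le C\sqrt{G_i}.$$
By (23), $|z^*|<1/2$. Let $B=[\lambda_i^*+2H,\lambda_i^*+4H]$. Its image is $B'=[z^*+\gamma,z^*+2\gamma]$, where $\gamma=4H/W=o(1)$. In particular, $B\subset[1,L]$.

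The polynomial in the numerator of $F$ has only real zeros, so
$$|F(z^*)|\le(1+\gamma)^{40N}|F(z^*+\mathrm i\gamma)|.$$
The harmonic measure of $B'$ at $z^*+\mathrm i\gamma$ is $(\arctan2-\arctan1)/\pi>1/10$. Bounding $\log|F|$ by its Poisson integral, we obtain
$$\frac{|F(z^*)|}{\bar F}\le e^{40N\gamma}\Big(\frac{\max_{B'}|F|}{\bar F}\Big)^{1/10}.$$

Put $j=i+\lfloor\tau/2\rfloor$. The weight $\omega$ varies by at most a factor $e^{80N\gamma}$ on $[z^*,z^*+2\gamma]$. The last inequality and the bounds on $F_j,F_{j+1}$ therefore give
$$\sqrt{\omega(z^*)}\,Y_i(B)\ge N^{-C}e^{-CN\gamma}\sqrt{G_i},\qquad \sqrt{\omega(z^*)}\,Y_j(B)\le Ce^{CN\gamma}\sqrt{G_i}.$$
By Lemma 9, $\min B\ge K_{k-1}+H$ on $[i,j]$. Lemma 8 then implies $\tau\sqrt H\le C(N\gamma+\log N)$, and so
$$\sqrt{\tau\log N}\le C\Big(\frac{N\log^2N}\tau+\log N\Big).$$
This is false for large $C_3$, so no quiet interval has length $\tau$. For small $c$ we have $\mu\le N^{-3/2}$ and $\mu N\tau\le c_2$, and Lemma 7 applies. ∎

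**Remark 1.** The weight (4) has no positive lower bound, so Theorems 2 and 3 apply to $\max\{t_k,\underline t\}$. The unmodified rule is slow for a simpler reason. For $A=\operatorname{diag}(\mu,1)$, computing the trace and determinant in an orthonormal basis along $d_k,g_{k+1}$ gives
$$\chi_{k+1}=\mu Z_k,\qquad K_kZ_k=a_k-1=(Z_k-1)(1-\mu Z_k).$$
By (4) and (6), $Z_k$ is constant if $(a_0-1)^2/(a_0+1)+\mu Z_0^2=1$. This equation has a root $Z_0=3+O(\mu)$. From such a starting point, (15) shows that halving $f$ takes $\Omega(\kappa)$ iterations.

**Remark 2.** Two questions remain open. For discontinuous rules in $[\underline t,1/2]$, we have only located the best exponent between $3/5$ and $2/3$. For general rules whose weights may approach zero, the proof of Lemma 5 does not apply, and we prove no lower bound.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959) 1–16.

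[2] M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49 (1952) 409–436.

[3] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[4] A. Perry, A modified conjugate gradient algorithm, Oper. Res. 26 (1978) 1073–1078.

[5] Y.-H. Dai, L.-Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, Appl. Math. Optim. 43 (2001) 87–101.

[6] S. Babaie-Kafaki, R. Ghanbari, A descent family of Dai–Liao conjugate gradient methods, Optim. Methods Softw. 29 (2014) 583–591.

[7] S. Yao, L. Ning, An adaptive three-term conjugate gradient method based on self-scaling memoryless BFGS matrix, J. Comput. Appl. Math., doi:10.1016/j.cam.2017.10.013.

[8] H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, IBM J. Res. Develop. 16 (1972) 431–433.

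[9] M. J. D. Powell, Some convergence properties of the conjugate gradient method, Math. Program. 11 (1976) 42–49.

[10] S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[11] I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

[12] R. Fletcher, C. M. Reeves, Function minimization by conjugate gradients, Comput. J. 7 (1964) 149–154.

[13] J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim. 2 (1992) 21–42.

[14] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, 1995.

[15] S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984) 491–499.

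[16] D. Gale, Equilibrium in a discrete exchange economy with money, Internat. J. Game Theory 13 (1984) 61–64.
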